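# Universality of Mixed-Integer Subeigenvector Hulls with Three Integer Variables and Three Fractional Parts

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the ordinary convex hull of the max-algebraic subeigenvectors of a matrix when only some components are required to be integer. We show that every cone $\{\lambda\ge 0: C\lambda=0\}$, with $C$ integer, is isomorphic to a normal cone of such a hull. The instance has polynomial size, three integer variables, and finite entries in $\{0,-\frac13,-\frac23\}$. This disproves the conjecture that the hulls of mixed-integer difference constraints are described by inequalities derived from trees. We also construct instances in which tree inequalities, together with all valid inequalities that omit a fixed fraction of the variables, leave a gap independent of the dimension.

**Keywords** Max-linear system · Subeigenvector · Mixed-integer set · Facet · Universality

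**Mathematics Subject Classification** 15A80 · 90C11 · 90C57

## 1 Introduction

Max-algebra replaces addition by maximization and multiplication by addition. Its linear systems describe the synchronization of processors, and integer solutions are needed when processors can start only at discrete times.

Butkovič and MacCaig [1] solved the integer max-linear optimization problem in strongly polynomial time in a generic case, called Property OneFP. Their method has two steps. Terms with different fractional parts cannot be equal, which reduces the system to a subeigenvector problem. Integrality is then removed by rounding the matrix entries [2]. The rounded inequalities describe the convex hull of the integer subeigenvectors.

We ask what replaces rounding when only some starting times are discrete. The resulting sets are known in integer programming as *mixed-integer dual network sets*, or as mixed-integer vertex covers of bipartite graphs. They include the mixing set [3] and the continuous mixing set [4].

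Conforti, Di Summa, Eisenbrand and Wolsey [5] described their hulls using additional variables, one for each variable and each relevant fractional part. Zambelli [6] recently showed that linear optimization over them is strongly polynomial. An explicit description in the original variables is known only in special cases. Inequalities obtained by rounding along *paths* suffice for half-integer data [7]. Complete descriptions are also known for a single integer variable [8], which means two in our homogeneous notation, and for several extensions of the mixing set [9].

For general data it has been conjectured that *trees* take the place of paths. To our knowledge this conjecture is due to Conforti and co-authors, in connection with [7,9]. We have not been able to consult its original wording, so in Sect. 2 we state the weak form that we refute.

We prove two results. Both use only three integer variables and the fractional parts $0,\frac13,\frac23$.

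1. The facets through one point of the hull can reproduce the vertices of an arbitrary rational polytope in standard form. The coordinates of the vertices appear as facet coefficients (Theorem 4.2 and Corollary 4.1).
2. A point can satisfy all tree inequalities, and all valid inequalities that involve at most 99% of the real variables, while lying at a constant distance from the hull (Theorem 4.3).

Thus universality begins immediately beyond the cases settled in [7,8].

Universality theorems are known for two-commodity flows [10], three-way transportation polytopes [11] and local marginal polytopes [12]. We use the standard binary encoding of equations found in such reductions. Those theorems concern the feasible points of a linear system. Here the linear system is totally unimodular, and the complexity arises from taking the mixed-integer hull. Approximation by sparse inequalities was studied in general in [13].

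## 2 Defining the Problem

Let $\varepsilon=-\infty$ and $\overline{\mathbb R}=\mathbb R\cup\{\varepsilon\}$. We write $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$, and extend these operations to matrices as usual. Products without the symbol $\otimes$, convex hulls and cones all have their ordinary meaning.

For $L\in\overline{\mathbb R}^{n\times n}$ and $I\subseteq N=\{1,\dots,n\}$, the set of *mixed-integer subeigenvectors* and its *hull* are

$$MV^*(L,I)=\{x\in\mathbb R^n: L\otimes x\le x,\ x_i\in\mathbb Z\ (i\in I)\},\qquad K(L,I)=\operatorname{conv}MV^*(L,I).$$

Variables outside $I$ are called *real*. Each finite entry of $L$ gives a *constraint* $l_{ij}+x_j\le x_i$. Equivalently, it gives the two-sided equation

$$x_i\oplus (l_{ij}\otimes x_j)=x_i. \tag{2.1}$$

Property OneFP requires exactly one pair of finite coefficients on opposite sides of each equation to have the same fractional part. For $i\ne j$, equation (2.1) has this property whenever $l_{ij}\notin\mathbb Z$.

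A *subsystem* $L'$ is obtained by replacing some finite entries of $L$ by $\varepsilon$. The *real graph* of a system has node set $N\setminus I$ and one undirected edge for each constraint between two distinct real variables.

**Tree Conjecture** *For rational $L$, the hull $K(L,I)$ is the intersection of the hulls $K(L',I)$ over all subsystems $L'$ whose real graph is a forest.*

Allowing only trees whose integer nodes are their leaves gives a stronger statement, which is therefore also refuted below.

For a convex set $K$ and $p\in K$, the *normal cone* is

$$\mathcal N(K,p)=\{g: g^Tx\le g^Tp\ \text{ for all }x\in K\}.$$

It records the valid inequalities that are tight at $p$.

## 3 Preliminary Results

We use the following standard facts.

**Proposition 3.1** [14,15]

(a) *If the finite entries of $L$ are rational, then $K(L,I)$ is a polyhedron.*

(b) *If $K=\{x:Ax\le b\}$ and $p\in K$, then $\mathcal N(K,p)$ is generated by the rows of $A$ that are tight at $p$. In a neighbourhood of $p$, the set $K$ coincides with $p+\{d:g^Td\le0\text{ for all }g\in\mathcal N(K,p)\}$.*

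(c) *If $K$ is a full-dimensional polyhedron, then the extreme rays of $\mathcal N(K,p)$ are the outer normal rays of the facets containing $p$. Every finite inequality description of $K$ contains a positive multiple of each facet inequality.*

For a set $S$ of nodes of a graph, let $\partial S$ be the set of edges with exactly one end in $S$.

**Proposition 3.2** [16,17] *There is a constant $\alpha>0$ such that there are arbitrarily large 3-regular bipartite graphs $(V,E)$ with $|\partial S|\ge\alpha\min(|S|,|V\setminus S|)$ for all $S\subseteq V$.*

The next lemma is a special case of the mixing inequalities [3]. As in [1], the reason is that different fractional parts exclude ties.

**Lemma 3.1** *For $z_0,z_1,z_2\in\mathbb Z$,*

$$\min_{k\in\{0,1,2\}}\Big(z_k+\frac k3\Big)\le\frac{z_0+z_1+z_2}{3}.$$

*Proof* The integers $3z_k+k$ are distinct, so the smallest is at most their mean minus one. Their mean is $z_0+z_1+z_2+1$. □

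We also need a normal form for linear equations.

**Definition 3.1** A *coloured system* $\Sigma$ has unknowns $w_j$, $j\in J$, and finitely many equations

$$\sum_{j\in A}w_j=\sum_{j\in B}w_j,$$

where $A,B\subseteq J$ are disjoint and may be empty. Each equation has a colour in $\{0,1,2\}$, and each unknown occurs in at most one equation of each colour. The cone of nonnegative solutions is denoted $\Gamma(\Sigma)$.

**Lemma 3.2** *Given an integer matrix $C$ with $r$ columns, one can construct in polynomial time a coloured system $\Sigma$ with $r$ distinguished unknowns such that projection onto them is a bijection from $\Gamma(\Sigma)$ to $\{\lambda\ge0:C\lambda=0\}$. The size of $\Sigma$ is linear in $r$ plus the total binary length of the nonzero entries of $C$.*

*Proof* Put $\lambda_{j,0}=\lambda_j$. Introduce unknowns and equations $\lambda_{j,i+1}=\lambda_{j,i}+\lambda_{j,i}$, up to the largest binary digit needed in column $j$. These force $\lambda_{j,i}=2^i\lambda_j$.

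Expand the coefficients of $C$ in binary and move negative terms to the other side. Every equation now equates two sums of unknowns, possibly with repetitions.

Give each occurrence of an unknown its own copy, keeping one copy of any unknown that does not occur. Give the equations obtained so far colour 2. Join the copies of each unknown by a chain of equalities, coloured alternately 0 and 1. The result is a coloured system. Every nonnegative solution of $C\lambda=0$ extends uniquely to a nonnegative solution of it, and every nonnegative solution arises in this way. □

## 4 The Hull with Three Integer Variables and Three Fractional Parts

Throughout this section $\Sigma$ is a coloured system. Arithmetic on colours is modulo 3.

### 4.1 Constructing the Matrix

We first build an edge-coloured bipartite graph, with a set $U$ of *lower nodes* and a set $T$ of *upper nodes*.

Each $j\in J$ is a lower node. For each equation of $\Sigma$, with colour $k$ and sides $A,B$, add three lower nodes $a,b,c$, two upper nodes $s,t$, and the following edges.

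| Colour | Edges |
|---|---|
| $k$ | $js$ for $j\in A$, and $jt$ for $j\in B$ |
| $k+1$ | $as$ and $bt$ |
| $k+2$ | $bs$ and $ct$ |

A lower node has at most one edge of each colour. If it has none of colour $k$, we say that $k$ is *missing* there.

**Definition 4.1** The system associated with $\Sigma$ has integer variables $z_0,z_1,z_2$ and real variables $y_v$, $v\in U\cup T$. For $k\in\{0,1,2\}$, its *constraints of colour $k$* are

$$
\begin{aligned}
y_u&\le y_v &&\text{for each edge $uv$ of colour $k$, with } u\in U,\ v\in T,\\
y_u&\le z_k+k/3&&\text{for each $u\in U$ at which $k$ is missing.}
\end{aligned}\tag{4.1}
$$

We write $x=(y,z)$, and denote the solution set by $X_\Sigma$ and its convex hull by $K_\Sigma$.

Then $X_\Sigma=MV^*(L,I)$, where $|I|=3$ and the entries of $L$ lie in $\{0,-\frac13,-\frac23,\varepsilon\}$. Its real graph is the graph just built. Each lower variable occurs in exactly one constraint of each colour, always on the left.

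For every $z\in\mathbb Z^3$, the feasible vectors $y$ include the open set defined by $y_u<\min(0,z_0,z_1,z_2)$ on $U$ and $y_v>0$ on $T$. Hence $K_\Sigma$ is a full-dimensional polyhedron.

*Remark 4.1* Substitute $y_u=y'_u+\frac12$ for all $u\in U$. The finite entries become $\frac12$, $\frac16$ or $-\frac16$, so the equations (2.1) satisfy Property OneFP. The geometric conclusions below therefore also hold, up to translation, for mixed-integer solutions of two-sided systems with that property.

We next find three solutions, each of which makes exactly one colour tight. Assign *heights* $h_0(v),h_1(v),h_2(v)$ to every node $v$. For $j\in J$, let $h_k(j)=0$ if $k$ is missing at $j$, and $h_k(j)=1$ otherwise. For the five nodes of an equation of colour $k$, use the table below.

| | $a$ | $b$ | $c$ | $s$ | $t$ |
|---|---|---|---|---|---|
| $h_k$ | 0 | 0 | 0 | 1 | 1 |
| $h_{k+1}$ | 4 | 2 | 0 | 4 | 2 |
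| $h_{k+2}$ | 0 | 2 | 4 | 2 | 4 |

**Definition 4.2** For $k\in\{0,1,2\}$, let $x^k=(y^k,z^k)$, where

$$y^k_v=\frac k3+\frac{h_k(v)}{15},\qquad z^0=(0,0,0),\quad z^1=(1,0,0),\quad z^2=(1,1,0).$$

Let $p=\frac13(x^0+x^1+x^2)$.

**Proposition 4.1** *The point $x^k$ belongs to $X_\Sigma$. At $x^k$, every constraint of colour $k$ is tight, and every other constraint has slack at least $1/15$.*

*Proof* The two tables show that an edge $uv$ of colour $i$, with $u\in U$, satisfies

$$h_i(u)=h_i(v),\qquad h_l(u)\le h_l(v)-1\quad(l\ne i).$$

This proves the claim for the constraints between real variables.

Now suppose that $i$ is missing at $u$. If $i=k$, then $h_k(u)=0$, so $y^k_u=k/3=z^k_k+k/3$. If $i\ne k$, then $z_i^k+i/3\ge k/3+1/3$, whereas $y^k_u\le k/3+4/15$. □

### 4.2 The Valid Inequalities that Are Tight at $p$

Call a nonnegative vector $w\in\mathbb R^{U\cup T}$ *balanced* if

$$w_v=\sum_{u:\ uv\text{ has colour }k}w_u\qquad\text{for all }v\in T\text{ and }k\in\{0,1,2\}.\tag{4.2}$$

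For the nodes of one equation, (4.2) says that

$$\sum_{j\in A}w_j=w_s=w_a=w_b=w_c=w_t=\sum_{j\in B}w_j.$$

Restriction to $J$ is therefore a linear bijection from the balanced vectors to $\Gamma(\Sigma)$.

For balanced $w$, put $\sigma(w)=\sum_{u\in U}w_u-\sum_{v\in T}w_v$, and define $g(w)$ by

$$g(w)^Tx=\sum_{u\in U}w_uy_u-\sum_{v\in T}w_vy_v-\frac{\sigma(w)}3(z_0+z_1+z_2).$$

**Theorem 4.1** *For every balanced $w$, the inequality $g(w)^Tx\le0$ is valid for $K_\Sigma$ and tight at $p$. Moreover,*

$$\mathcal N(K_\Sigma,p)=\{g(w): w\text{ is balanced}\}.$$

*Proof* Let $w$ be balanced and fix a colour $k$. Summing (4.2) over $T$ gives

$$\sigma(w)=\sum_{u:\ k\text{ missing at }u}w_u\ge0.$$

For each $u\in U$, multiply its constraint of colour $k$ by $w_u$. Adding these inequalities and using (4.2), we obtain

$$\sum_{u\in U}w_uy_u-\sum_{v\in T}w_vy_v\le\sigma(w)\Big(z_k+\frac k3\Big).\tag{4.3}$$

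The left side does not depend on $k$. Taking the minimum over $k$ and applying Lemma 3.1 proves validity.

By Proposition 4.1, inequality (4.3) is tight at $x^k$. The components of $z^k$ sum to $k$, so $g(w)^Tx^k=0$. Hence $g(w)^Tp=0$.

Conversely, let $g\in\mathcal N(K_\Sigma,p)$. Since $p$ is the mean of $x^0,x^1,x^2$, each of these points maximizes $g^Tx$ on $K_\Sigma$. Put $w_u=g_u$ on $U$ and $w_v=-g_v$ on $T$.

Fix $k$. The vector $y^k$ maximizes the real part of $g$ over the polyhedron obtained from (4.1) by setting $z=z^k$. By Propositions 3.1(b) and 4.1, this real part is a nonnegative combination of the normals of the constraints of colour $k$. Each lower variable $y_u$ occurs in exactly one of them, so the multiplier of that constraint is $w_u$. Comparing coefficients on $T$ gives (4.2) for colour $k$. As $k$ was arbitrary, $w$ is balanced.

The vector $g-g(w)$ vanishes on the real variables. Both $g$ and $g(w)$ take a constant value on $x^0,x^1,x^2$, so their coefficients of $z_0$ and $z_1$ agree. Finally, $x^0\pm(1,\dots,1)\in X_\Sigma$, so both vectors have coordinate sum zero. Their coefficients of $z_2$ therefore agree too. □

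### 4.3 Universality

**Theorem 4.2** *Given an integer matrix $C$ with $r$ columns, one can construct in polynomial time a matrix $L$ with entries in $\{0,-\frac13,-\frac23,\varepsilon\}$, a set $I$ of three indices, a point $p\in K(L,I)$, and $r$ distinguished real variables such that the following hold.*

(i) *The hull $K(L,I)$ is a full-dimensional polyhedron.*

(ii) *Projection onto the distinguished coordinates is a bijection*

$$\mathcal N(K(L,I),p)\longrightarrow\{\lambda\in\mathbb R^r:\lambda\ge0,\ C\lambda=0\}.$$

(iii) *Under this projection, the facets containing $p$ correspond bijectively to the extreme rays of the cone on the right.*

*The numbers of variables and constraints are linear in $r$ plus the total binary length of the nonzero entries of $C$.*

*Proof* Apply Definition 4.1 to the coloured system of Lemma 3.2. For $j\in J$, the coefficient of $y_j$ in $g(w)$ is $w_j$. Hence (ii) follows from Theorem 4.1 and Lemma 3.2. Statement (i) was shown in Sect. 4.1, and (iii) follows from Proposition 3.1(c).

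There is one real variable per unknown, five more per equation, and three constraints per lower node. This gives the size bound. □

In the next three corollaries, all hulls have three integer variables and matrix entries in $\{0,-\frac13,-\frac23,\varepsilon\}$.

**Corollary 4.1** *Let $Q=\{\lambda\ge0:C\lambda=d\}$ be a nonempty polytope with integer data. There is a hull of polynomial input size whose facets through one point correspond bijectively to the vertices of $Q$. After positive scaling, the facet belonging to a vertex $\lambda$ has coefficients $(1,\lambda)$ on a fixed set of real variables.*

*There are also hulls in dimension $n$, for arbitrarily large $n$, with a facet in which two nonzero coefficients of real variables have ratio $2^{\Omega(n)}$.*

*Proof* Apply Theorem 4.2 to the cone $\{(\lambda_0,\lambda)\ge0:C\lambda=\lambda_0d\}$. Since $Q$ is nonempty and bounded, its extreme rays are generated by the vectors $(1,\lambda)$ with $\lambda$ a vertex of $Q$.

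For the last statement, use the equations $\lambda_{j+1}=2\lambda_j$, $1\le j<r$. The resulting dimension is $O(r)$. □

There is also a statement about points of the hull.

**Corollary 4.2** *Let $P=\{d\ge0:Gd\le b\}$ be bounded, with $G$ and $b$ nonnegative and integer. There is a hull of polynomial input size whose intersection with an axis-parallel box, in which some coordinates are fixed, is a scaled and translated copy of $P$.*

*Proof* Apply Theorem 4.2 to

$$\{(\lambda_0,\lambda,\mu)\ge0:\lambda_0=b^T\mu,\ \lambda=G^T\mu\}.$$

Let $D(d)$ be the vector with entry $-1$ in the coordinate of $\lambda_0$, entries $d$ in the coordinates of $\lambda$, and zeros elsewhere. The normal corresponding to $\mu$ has inner product $\mu^T(Gd-b)$ with $D(d)$.

Choose $R$ such that $P\subseteq\{d:0\le d_j\le R\text{ for all }j\}$. By Proposition 3.1(b), for sufficiently small $\delta>0$ and all $d$ in this box, the point $p+\delta D(d)$ lies in the hull exactly when $Gd\le b$. □

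Now let $H$ be a connected graph, possibly with parallel edges, whose edges are properly coloured with at most three colours. Let $\Sigma_H$ have one unknown per node, and an equation $w_i=w_j$ of the appropriate colour for each edge $ij$. The real graph of the associated system is obtained by replacing each edge $ij$ by a path $i,s,b,t,j$, with pendant nodes $a$ and $c$.

**Corollary 4.3** *The hull $K_{\Sigma_H}$ has a facet inequality that is not valid for any proper subsystem. In particular, the Tree Conjecture is false.*

*Proof* The balanced vectors are the nonnegative multiples of the all-ones vector $\mathbf 1$. By Theorem 4.1, $g(\mathbf 1)^Tx\le0$ defines a facet.

Suppose that the constraint of colour $k$ at a lower node $u$ is deleted. Increase the coordinate $y_u$ of $x^k$ by $1/15$. By Proposition 4.1, the new point satisfies all remaining constraints, but it violates the facet inequality.

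By Proposition 3.1(a) and (c), $K_{\Sigma_H}$ is therefore not the intersection of the hulls of its proper subsystems. If $H$ contains a cycle, then every subsystem whose real graph is a forest is proper. □

### 4.4 The Gap Left by Sparse and Tree Inequalities

Corollary 4.3 leaves open whether simple inequalities approximate the hull closely. Our second main result gives a lower bound on their error.

**Theorem 4.3** *There is a constant $\kappa>0$ with the following property. For arbitrarily large $m$, there is a system with $m$ real variables, three integer variables and entries in $\{0,-\frac13,-\frac23,\varepsilon\}$, with hull $K$, such that for every $\rho\in(0,1)$ some point $\hat p$ has these three properties.*

(i) *It satisfies every valid inequality for $K$ in which at least $\rho m$ real variables have coefficient zero.*

(ii) *It lies in the hull of every subsystem that omits at least $\rho m$ constraints between real variables.*

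(iii) *Its distance from $K$ in the maximum norm is at least $\kappa\rho$.*

*For $\rho\le1/17$, statement (ii) covers every subsystem whose real graph is a forest.*

*Proof* Take $H=(V,E)$ from Proposition 3.2. It is connected, and by König's theorem its edges can be properly 3-coloured. Let $K=K_{\Sigma_H}$, and let $F$ be the real graph.

The graph $F$ has $m=\frac{17}{2}|V|$ nodes and $9|V|$ edges. A forest thus omits at least $m/17$ edges, which proves the last assertion. Note that every node of $F$, including every upper node, has at most one edge of each colour.

*Expansion of $F$.* We claim that every set $S$ of nodes of $F$ satisfies

$$|\partial S|\ge\beta\min(|S|,m-|S|),\qquad\text{where }\beta=(16/\alpha+5)^{-1}.\tag{4.4}$$

Put $S_0=S\cap V$. By taking complements, assume that $|S_0|\le|V|/2$. Call an edge of $H$ *split* if the seven nodes representing it, including its ends, meet both $S$ and its complement. Let $\nu$ be the number of split edges. Then $|\partial S|\ge\nu\ge\alpha|S_0|$.

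Every node of $S\setminus V$ belongs to an edge of $H$ that is split or has an end in $S_0$. Hence $|S|\le16|S_0|+5\nu\le|\partial S|/\beta$, which proves (4.4).

*The point $\hat p$.* Put $\gamma=\beta\rho/810$. Obtain $\hat p$ from $p$ by adding $\gamma$ to every lower variable. Then

$$g(\mathbf 1)^T\hat p=\gamma|U|,\qquad \|g(\mathbf 1)\|_1=|U|+|T|+\sigma(\mathbf 1)=2|U|.$$

The distance from $\hat p$ to $K$ is therefore at least $\gamma/2$. This proves (iii) with $\kappa=\beta/1620$.

*Matching $\hat p$ outside a set $R$.* Let $R$ be any set of at least $\rho m/3$ nodes of $F$. Place a supply of $3\gamma$ at each node of $U\setminus R$, let the nodes of $R$ absorb flow, and give every edge capacity $1/90$ in either direction.

If $S\cap R=\emptyset$, then $\min(|S|,m-|S|)\ge\rho|S|/3$. By (4.4),

$$\frac{|\partial S|}{90}\ge\frac{\beta\rho|S|}{270}=3\gamma|S|.$$

The max-flow min-cut theorem now shows that all the supply can be sent to $R$. Let $\varphi_e$ be the net flow on edge $e$ from its lower end to its upper end. Then $|\varphi_e|\le1/90$, and

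$$\sum_{e\ni v}\varphi_e=\begin{cases}3\gamma&\text{if }v\in U\setminus R,\\0&\text{if }v\in T\setminus R.\end{cases}\tag{4.5}$$

Form $\tilde x^k$ from $x^k$ by adding $\varphi_e$ to both ends of every edge $e$ of colour $k$. These edges form a matching, so each coordinate moves by at most $1/90$. A lower node at which $k$ is missing does not move. Thus the constraints of colour $k$ remain tight, and the others remain satisfied by Proposition 4.1.

It follows that $\tilde x^k\in X_{\Sigma_H}$. By (4.5), the mean of the three points $\tilde x^k$ agrees with $\hat p$ in every coordinate outside $R$.

*Proof of (i).* Take $R$ to be the set of real variables with coefficient zero. The inequality holds at the mean of the $\tilde x^k$, and its left side has the same value at $\hat p$.

*Proof of (ii).* Take $R$ to be the set of lower ends of omitted edges. Degrees are at most three, so $|R|\ge\rho m/3$.

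For each $u\in R$, choose an omitted edge at $u$, of colour $k$ say. Replace the shift of $y_u$ in $\tilde x^k$ by $3\gamma$ minus the sum of its shifts in the other two points. The new shift has absolute value at most $3\gamma+2/90\le1/30$.

The only constraint of colour $k$ containing $y_u$ has been omitted. So, for each $k$, all retained constraints of colour $k$ are still tight at the modified point $\tilde x^k$. Every other constraint had slack at least $1/15$ at $x^k$, and each of its variables has moved by at most $1/30$. The three modified points therefore solve the subsystem, and their mean is exactly $\hat p$. □

### 4.5 An Example

Let $\Sigma$ consist of the equation $w_1=w_2$, taken once with colour 0 and once with colour 1. Write $\zeta_k=z_k+k/3$. We name the ten new real variables after their nodes, using primes for the second equation.

In the table, each variable on the left is bounded above by the three entries in its row.

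| | Colour 0 | Colour 1 | Colour 2 |
|---|---|---|---|
| $y_1$ | $s$ | $s'$ | $\zeta_2$ |
| $y_2$ | $t$ | $t'$ | $\zeta_2$ |
| $a$ | $\zeta_0$ | $s$ | $\zeta_2$ |
| $b$ | $\zeta_0$ | $t$ | $s$ |
| $c$ | $\zeta_0$ | $\zeta_1$ | $t$ |
| $a'$ | $\zeta_0$ | $\zeta_1$ | $s'$ |
| $b'$ | $s'$ | $\zeta_1$ | $t'$ |
| $c'$ | $t'$ | $\zeta_1$ | $\zeta_2$ |

The column of colour $k$ sums to $s+t+s'+t'+4\zeta_k$. The facet of Corollary 4.3 is

$$y_1+y_2+a+b+c+a'+b'+c'-s-t-s'-t'\le\tfrac43(z_0+z_1+z_2).$$

At $p$, the variables $y_1,y_2$ equal $17/45$, the other lower variables equal $19/45$, the upper variables equal $22/45$, and $z=(\frac23,\frac13,0)$. Both sides of the inequality equal $4/3$.

The real graph contains the cycle $y_1,s,b,t,y_2,t',b',s'$. The inequality ceases to be valid when any edge of this cycle is removed, so it cannot be derived from trees.

## 5 Conclusions

For integer subeigenvectors, rounding the matrix entries gives the convex hull. For half-integer matrices and partial integrality, rounding along paths suffices. We have shown that with thirds, and only three integer variables, a list of the facets can contain a list of the vertices of any rational polytope in standard form. Tree inequalities and sparse inequalities can also leave a constant gap. Property OneFP does not prevent either phenomenon once some variables are real.

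These results concern descriptions in the original variables. They imply no hardness of optimization, and our instances have small extended formulations by [5].

Each facet constructed here is obtained by forming three nonnegative combinations of the constraints and applying one mixing inequality. We do not know whether every facet of every such hull can be obtained from a tree system after first taking combinations in this way.
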